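\documentclass[10pt,conference,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\db}{\bar d}
\newcommand{\tb}{\bar t}
\newcommand{\im}{\operatorname{im}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\title{The Resiliency Capacity of Collaborative Regenerating Codes with Many Helpers, or with Feedback and One Byzantine Node per Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a collaborative regenerating code, any $k$ nodes determine a file, and lost nodes are replaced by $t$ newcomers, which download $\beta$ from each of $d$ helpers and exchange $\beta'$ with one another. Oggier and Datta gave min-cut upper bounds on the file size when every generation contains selfish or polluting nodes. We prove matching coding theorems for every storage size, with zero error, over unboundedly many generations, and against an omniscient adversary which picks new nodes each time. We assume that the newcomers of a generation use the same helpers and that $\beta/2\le\beta'\le\beta$. First, let $d^2\ge 7(r+1)k(d+t)$, where $r$ counts selfish nodes once and polluters twice. Then the min-cut bound is the capacity if all newcomers are honest, if $t$ is large enough, or if $\beta'=\beta/2$, and it is within $\beta t^2/8$ of the capacity otherwise. With public feedback of vanishing rate, the same holds with polluters counted once. Second, with such feedback and for every $d\ge k+2$, one Byzantine node per generation, whether helper or newcomer, costs exactly as much as the loss of one helper. No trusted hash or secret is used.
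\end{abstract}
\textbf{Keywords:} distributed storage, collaborative repair, Byzantine faults, zero-error capacity, subspace designs

\section{Introduction}

A networked storage system must keep replacing the nodes that it loses. Regenerating codes \cite{DGWWR} do so with the best possible trade-off between storage and repair traffic, and the trade-off improves when several newcomers collaborate \cite{KLS,SH}. Its interior is reached by functional repair, in which nodes send and store random linear combinations of what they hold.

Random combinations are fragile. The packets which a newcomer receives are typically linearly independent, so it cannot notice that one of them is wrong. It stores the error and later passes it on. Oggier and Datta \cite{OD} studied this threat for collaborative repair. In their model, every generation of repair may contain
\begin{itemize}
\item \emph{selfish nodes}, which withhold their packets, and
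\item \emph{polluters}, which send wrong packets,
\end{itemize}
among the helpers as well as among the newcomers. They derived min-cut upper bounds in which a selfish node removes one sender and a polluter removes two. They also proposed a trusted table of hashes to avoid the factor two in exact repair. They did not determine whether the bounds can be attained.

The difficulty is that pollution is renewed in every generation, so a fixed amount of outer redundancy is eventually used up. It is natural to ask instead that each newcomer remove the errors itself. Its packets must then satisfy parity checks, although different nodes compute them from different data. Some exact-repair codes have such checks \cite{SRRK}, but exact repair misses almost all of the interior of the trade-off, already for $t=1$ \cite{SRKR}.

We show that functional repair can be made to carry these checks. Our contributions are the following. They assume a common set of helpers in each generation and $\beta/2\le\beta'\le\beta$.

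(i) We prove the min-cut upper bound for arbitrary deterministic codes, including nonlinear ones which let errors propagate (Proposition~\ref{prop:upper}).

(ii) For any numbers of selfish and polluting nodes, we attain this bound for every storage size, provided that $d$ is large enough and one of three side conditions holds (Theorem~\ref{thm:many}). For $t\le d$, it suffices that $d$ be a constant times $k$ times the number of Byzantine nodes. Under the same hypotheses, feedback of vanishing rate makes a polluter no more costly than a selfish node.

(iii) With such feedback, we determine the capacity against one Byzantine node per generation for all $d\ge k+2$ and all $t$ (Theorem~\ref{thm:one}). It is the capacity of an honest system with $d-1$ helpers and all $t$ newcomers.

\section{Collaborative regeneration in brief}
\label{sec:brief}

A file is spread over $n$ nodes, each storing an amount $\alpha$, and a data collector must recover it from any $k$ live nodes. In each \emph{generation}, $t$ nodes fail and $d$ of the survivors act as helpers, so that $n\ge d+t$. Each of the $t$ newcomers downloads $\beta$ from each helper, sends $\beta'$ to each other newcomer, and stores $\alpha$. Surviving nodes keep their contents. We assume throughout that
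\[
\alpha,\beta>0,\qquad \beta/2\le\beta'\le\beta .
\]
All corner points of the optimal trade-off without adversary lie in this range \cite{SH}. For $t=1$, the value of $\beta'$ plays no role.

We need the min-cut of \cite{KLS,SH} for effective numbers $\db\ge k$ of helpers and $\tb\ge1$ of newcomers. Put
\begin{align}
c(m,u)&=u\big[(\db-m)\beta+(\tb-u)\beta'\big],\nonumber\\
F(\db,\tb)&=\min\sum_i\min\{u_i\alpha,\;c(m_i,u_i)\}.\label{eq:F}
\end{align}
The outer minimum is over all compositions $k=u_0+u_1+\cdots$ with $1\le u_i\le\tb$, and $m_i=\sum_{j<i}u_j$. The function $F$ is continuous and homogeneous in $(\alpha,\beta,\beta')$.

Let $\eta=\beta'-\beta/2$ and $p_i=(\db-i)\beta+(\tb-1)\beta/2$, so that
\begin{equation}\label{eq:split}
c(m,u)=\sum_{i=m}^{m+u-1}p_i+\eta\,u(\tb-u).
\end{equation}
Let $P(a)=a_0(\tb-a_0)$, where $a_0=a\bmod\tb$, and let
\[
T(m)=\sum_{i=m}^{k-1}p_i+\eta P(k-m),\qquad 0\le m\le k.
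\]

\begin{prop}\label{prop:psi}
We have $F(\db,\tb)=\min_{0\le s\le k}(s\alpha+T(s))$. Moreover, there is a convex nonincreasing function $\psi$ on the nonnegative integers with $\psi(0)=F(\db,\tb)$, with $\psi(m)=0$ for $m\ge k$, and with
\begin{equation}\label{eq:window}
\psi(m)-\psi(m+u)\le\min\{u\alpha,\;c(m,u)\}
\end{equation}
whenever $m+u\le k$ and either $u\le\tb$ or $\eta=0$.
\end{prop}

\begin{IEEEproof}
Let $s$ minimize $s\alpha+T(s)$, with value $F'$. Put $\psi(m)=F'-m\alpha$ for $m\le s$, $\psi(m)=T(m)$ for $s\le m\le k$, and $\psi(m)=0$ for $m>k$. By minimality, $\psi\le T$ on $[0,k]$.

With $a_0=(k-m-1)\bmod\tb$, we have
\[
T(m)-T(m+1)=p_m+\eta(\tb-1-2a_0).
\]
Since $0\le2\eta\le\beta$, these differences are positive and nonincreasing in $m$. If $s<k$, minimality gives $T(s)-T(s+1)\le\alpha$. Hence $\psi$ is convex, and each of its steps decreases it by an amount in $[0,\alpha]$.

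The function $P$ is subadditive. For residues with $a+a'\le\tb$ this follows from $P(a+a')=P(a)+P(a')-2aa'$, and the other case follows from $P(-a)=P(a)$. Thus, if $m+u\ge s$, (\ref{eq:split}) gives
\[
\psi(m)-\psi(m+u)\le T(m)-T(m+u)\le c(m,u).
\]
If $m+u<s$, the left side equals $\psi(s-u)-\psi(s)\le c(s-u,u)\le c(m,u)$. This proves (\ref{eq:window}).

Summing (\ref{eq:window}) along a composition gives $F'\le F$. Conversely, take $s$ parts equal to $1$, then one part $(k-s)\bmod\tb$ if it is nonzero, and then parts equal to $\tb$. This composition gives $F\le s\alpha+T(s)=F'$.
\end{IEEEproof}

\section{Byzantine model and main results}
\label{sec:model}

The failures and helper sets are arbitrary and become public as they occur. Codes are deterministic and may depend on this history. The adversary knows the code and the file. In every generation it chooses afresh up to $\Lc_0$ selfish and $\Bc_0$ polluting helpers, and up to $l$ selfish and $b$ polluting newcomers. A polluter may tell different lies to different receivers.

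As in the min-cut analysis of \cite{OD}, the attack is on the repair traffic: a Byzantine node stores what the protocol prescribes for the packets that it received, and it answers the data collector correctly. Section~\ref{sec:practical} covers lies to the data collector.

We consider two kinds of repair.
\begin{itemize}
\item \emph{One-way repair} consists of one download phase followed by one collaborative phase.
\item \emph{Repair with feedback} may spread the same traffic over many rounds, and nodes may post short messages on a public board. Everyone sees the same posts and knows their authors, but Byzantine nodes may post lies. The history and the board determine the schedule of transmissions.
\end{itemize}
A size $B$ is achievable if, for arbitrarily large $N$, some code stores at least $2^{BN}$ files with $\alpha N$ bits per node, $\beta N$ and $\beta'N$ bits per link, and, with feedback, $o(N)$ posted bits per generation. The data collector must never err, however many generations have passed. The \emph{resiliency capacity} $C$ is the supremum of the achievable sizes.

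Let $w=2$ for one-way repair and $w=1$ for repair with feedback, and put
\[
e=\Lc_0+w\Bc_0,\qquad e'=l+wb,\qquad r=e+e'.
\]
For $w=2$, the quantity $F(d-e,t-e')$ combines the bounds of \cite[Propositions 3 and 4]{OD}, taken over the cuts whose collaborative terms are nonnegative.

\begin{thm}\label{thm:many}
For either kind of repair, suppose that $r\ge1$, $e'<t$ and
\begin{equation}\label{eq:large}
d^2\ge 7(r+1)k(d+t).
\end{equation}
If $e'=0$, or $k\le t-e'$, or $\beta'=\beta/2$, then
\[
C=F(d-e,\,t-e').
\]
In the remaining case, $0\le F(d-e,t-e')-C\le\beta(t-e')^2/8$.
\end{thm}

\begin{thm}\label{thm:one}
Let $d\ge k+2$. Suppose that in each generation at most one of the $d+t$ helpers and newcomers is Byzantine. Then the capacity of repair with feedback is
\[
C=F(d-1,\,t).
\]
\end{thm}

\section{Min-cut bounds for arbitrary codes}

The factor two is justified in \cite{OD} by counting the linear equations that a newcomer needs. A general code need not decode at the newcomers. Also, links which cross a cut backwards can invalidate Singleton-type arguments \cite{KHEA}. We therefore use a cut across which the honest packets do not depend on the attack.

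\begin{prop}\label{prop:upper}
For either kind of repair, if $\db=d-e\ge k$ and $\tb=t-e'\ge1$, then $C\le F(\db,\tb)$.
\end{prop}

\begin{IEEEproof}
Take the minimizer $s$ of Proposition~\ref{prop:psi}. We select $k$ nodes. First select $s$ initial nodes. Then select a set $U_i$ of $u_i$ newcomers in each of several consecutive generations, where $\sum_i u_i=k-s$, the first $u_i$ is at most $\tb$, and all later ones equal $\tb$.

These generations take place within a fixed set of $d+t$ positions. The helpers of generation $i$ are the $m_i$ nodes selected so far and $d-m_i$ unselected initial nodes. The other $t$ positions fail.

In generation $i$, set aside $e$ unselected helpers and $e'$ newcomers outside $U_i$. The links into $U_i$ from the other $\db-m_i$ unselected helpers, and from the other $\tb-u_i$ newcomers outside $U_i$, are the \emph{cut links}. The \emph{signature} of an execution consists of the contents of the $s$ selected initial nodes and the packets on the cut links. Its length is at most
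\[
N\Big(s\alpha+\sum_i c(m_i,u_i)\Big)=N(s\alpha+T(s))=NF .
\]

With feedback, let all nodes set aside be silent on their links. The signature and the board then determine, round by round, everything that the selected nodes receive. They therefore determine the file, and $C\le F$.

For one-way repair, let $\Lc_0$ of the helpers and $l$ of the newcomers set aside be silent. Split the rest into sets $A_i$ and $A_i'$, each with $\Bc_0$ helpers and $b$ newcomers. Consider attacks which alter only packets from $A_i\cup A_i'$ to $U_i$. Under these attacks the signature depends only on the file. Indeed, a cut link starts either at an initial node or at an unselected newcomer of the first generation, whose download is not altered.

Suppose that files $x\ne x'$ have the same signature, and run both side by side. In the run with $x$, the nodes of $A_i$ pollute, and send to $U_i$ what they honestly send in the run with $x'$. In the run with $x'$, the nodes of $A_i'$ pollute, and send to $U_i$ what they honestly send in the run with $x$. By induction over generations and phases, the selected nodes receive the same packets in both runs. A data collector which contacts them must then err in one run. So there are at most $2^{NF}$ files.
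\end{IEEEproof}

This gives the upper bound in Theorem~\ref{thm:many}. With $e=1$ and $e'=0$, it also gives the upper bound in Theorem~\ref{thm:one}.

\section{Regenerating codes with parity checks}

By continuity and homogeneity, we may take $\alpha,\beta,\beta'$ and $B=F(\db,\tb)$ to be large integers, which count symbols of a field $\FF_q$. Our codes exceed $\alpha,\beta,\beta'$ by amounts that, like $q$, do not depend on this scale. These excesses do not affect the capacity.

We take $(\db,\tb)=(d-e,t-e')$ for Theorem~\ref{thm:many} and $(\db,\tb)=(d-1,t)$ for Theorem~\ref{thm:one}. In all cases where equality is claimed, (\ref{eq:window}) holds for every $u\le t$ with $m+u\le k$. The remaining case of Theorem~\ref{thm:many} follows by using only $\beta/2$ of each collaborative link. By Proposition~\ref{prop:psi}, this lowers $F$ by at most $\eta\tb^2/4\le\beta\tb^2/8$.

\subsection{Random repair under constraints}

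The file is a vector $x\in X=\FF_q^B$. Node $v$ stores $W_vx$, where $W_v:X\to\FF_q^{\alpha+\sigma}$ is linear and $\sigma$ is a constant fixed later. For a set $R$ of nodes, write $X_R=\bigcap_{v\in R}\ker W_v$. We maintain the invariant
\begin{equation}\label{eq:I}
\dim X_R\le\psi(|R|)\quad\mbox{for every set $R$ of live nodes.}
\end{equation}
Since $\psi(k)=0$, it implies that any $k$ nodes determine the file.

Let $\KK$ be an extension of $\FF_q$ of degree $\nu$. A \emph{pattern} is a $\KK$-linear space $\Dc$ of matrices $y=(y_{gj})$, with a row for each helper $g$ and a column $y_j$ for each newcomer $j$. Helper $g$ sends $y_{gj}$ to newcomer $j$. In a \emph{plain} pattern nothing else is sent. A \emph{collaborative} pattern also specifies vectors $\lambda_1,\ldots,\lambda_t$, and newcomer $i$ sends
\[
z_{ij}=\lambda_j\cdot y_i
\]
to each newcomer $j\ne i$. The \emph{view} of a set of newcomers is the list of all symbols that they receive. It is a linear function of $y$.

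A \emph{query} for $\Dc$ is a tuple of $\FF_q$-linear maps $Q_g:\FF_q^{\alpha+\sigma}\to\KK^t$ such that, for every $x\in X$, the matrix $y(x)$ with rows $Q_gW_gx$ lies in $\Dc$. Queries form a vector space over $\KK$. For fixed $x$ and a uniformly random query, $y(x)$ is therefore uniform on a subspace $\Dc_x$ of $\Dc$.

A \emph{random repair} uses $\lceil\beta'/\nu\rceil$ queries for a collaborative pattern and $\lceil(\beta-\beta'+\sigma)/\nu\rceil$ queries for a plain pattern. Each newcomer stores $\alpha+\sigma$ linear combinations over $\FF_q$ of all that it receives. All choices are uniform and independent. The links carry at most $\beta+\sigma+2\nu$ and $\beta'+\nu$ symbols. For now we assume that no packet is altered.

Put $A=q^{d^2}$, which bounds the number of subspaces of $\FF_q^d$. We call the two patterns \emph{rich} for the current helpers if there is a map $\delta:X\setminus\{0\}\to\{0,\ldots,k-1\}$ with the following properties.
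\begin{itemize}
\item[(R1)] For each $m$, at most $Aq^{\psi(m)}$ vectors have $\delta(x)=m$.
\item[(R2)] If $\delta(x)\le m$, the view of any $u\le k-m$ newcomers has rank on $\Dc_x$ at least $u(\db-m)$ for the plain pattern, and at least $u(\db-m+\tb-u)$ for the collaborative pattern.
\end{itemize}

\begin{prop}\label{prop:step}
If (\ref{eq:I}) holds and the patterns are rich, then a random repair violates (\ref{eq:I}) with probability at most $2^{n+t+1}kAq^{-\sigma}$.
\end{prop}

\begin{IEEEproof}
It suffices to consider a set $R$ of $m$ survivors together with a set $U$ of $u\ge1$ newcomers, where $m+u\le k$. For $U_0\subseteq U$ of size $u_0$, let $E(U_0)$ be the expected number of nonzero $x\in X_R$ for which the view of $U_0$ vanishes in all queries. Clearly $E(\emptyset)\le q^{\psi(m)}$.

Let $u_0\ge1$. Group the vectors $x$ by the value $m'=\max\{m,\delta(x)\}$. By (\ref{eq:I}) and (R1), the group with value $m'$ has at most $Aq^{\psi(m')}$ members. Put $u'=\max\{1,m+u_0-m'\}$. Then $u'\le u_0$ and $m+u_0\le m'+u'\le k$. Apply (R2) to $u'$ members of $U_0$. Their view vanishes with probability at most $q^{-h}$, where
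\begin{align*}
h&=(\beta-\beta'+\sigma)u'(\db-m')+\beta'u'(\db-m'+\tb-u')\\
&\ge c(m',u')+\sigma .
\end{align*}
By (\ref{eq:window}) and the monotonicity of $\psi$, we get $E(U_0)\le kAq^{\psi(m+u_0)-\sigma}$.

A newcomer with a nonzero view stores zero with probability $q^{-\alpha-\sigma}$, independently of the others. So the expected number of nonzero vectors in $X_{R\cup U}$ is at most
\[
\sum_{U_0\subseteq U}q^{-(u-u_0)(\alpha+\sigma)}E(U_0)\le2^tkAq^{\psi(m+u)-\sigma}.
\]
If $\dim X_{R\cup U}>\psi(m+u)$, there are at least $q^{\psi(m+u)}/2$ such vectors. Markov's inequality and a union bound over at most $2^n$ sets finish the proof.
\end{IEEEproof}

For uniformly random initial maps $W_v$ and $|R|=m\ge1$, the expected number of nonzero vectors in $X_R$ is at most $q^{B-m(\alpha+\sigma)}\le q^{\psi(m)-\sigma}$. So (\ref{eq:I}) also holds initially, except with probability at most $2^{n+1}q^{-\sigma}$.

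It remains to find patterns which have enough parity checks and are rich. The issue is that $\Dc_x$ could be much smaller than $\Dc$.

\subsection{Many Byzantine nodes}
\label{sec:many}

Here $\KK=\FF_q$. Let $H$ be an $e\times d$ Vandermonde matrix, and let $h_1,\ldots,h_t$ be the columns of an $e'\times t$ Vandermonde matrix. The plain pattern is defined by
\begin{equation}\label{eq:check1}
Hy_j=0,\qquad j=1,\ldots,t.
\end{equation}
The collaborative pattern is defined by (\ref{eq:check1}) together with
\begin{equation}\label{eq:check2}
G_jy_j+\sum_{i\ne j}h_iz_{ij}=0,\qquad j=1,\ldots,t,
\end{equation}
where the $G_j$ are $e'\times d$ matrices.

Either system can be written as $\sum_gH_gy_{g\bullet}=0$, where $y_{g\bullet}$ is row $g$ and $H_g:\FF_q^t\to\FF_q^{at}$ is linear. Here $a=e$ for the plain pattern and $a=r$ for the collaborative one. For a set $Z$ of helpers, let $\Dc(Z)$ consist of the matrices of $\Dc$ whose rows outside $Z$ vanish.

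\begin{prop}\label{prop:pattern}
If $q$ is large enough in terms of $d$ and $t$, the $G_j$ and $\lambda_j$ can be chosen so that:
\begin{itemize}
\item[(a)] the images of any $a$ of the maps $H_g$ span $\FF_q^{at}$;
\item[(b)] if $|Z|\ge r+u$, the view of any $u$ newcomers has rank on $\Dc(Z)$ at least $u(|Z|-e)$ for the plain pattern, and at least $u(|Z|-r+t-u)$ for the collaborative pattern.
\end{itemize}
\end{prop}

\begin{IEEEproof}
For the plain pattern, both claims follow because $H$ is Vandermonde. For the collaborative pattern, each instance of (a) or (b) will follow from the nonvanishing of a minor which is a polynomial in the $G_j$ and $\lambda_j$. The number and degrees of these minors are bounded in terms of $d$ and $t$. So it suffices to satisfy each instance by a separate choice.

For (a), take all $\lambda_j=0$, and let each $G_j$ extend $H$ to a Vandermonde matrix with $r$ rows.

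For (b), let $U$ be the set of newcomers. A matrix in the kernel of its view has $y_j=0$ for $j\in U$. For each $i\notin U$, it satisfies checks (\ref{eq:check1}) and (\ref{eq:check2}) of newcomer $i$, and the equations $\lambda_j\cdot y_i=0$ for $j\in U$. Take $\lambda_i=0$ for $i\notin U$, and let $H$, $G_i$ and $(\lambda_j)_{j\in U}$ form a Vandermonde matrix with $r+u$ rows. These $(t-u)(r+u)$ equations are then independent, so the kernel has dimension at most $(t-u)(|Z|-r-u)$. Subtracting this from $\dim\Dc(Z)\ge t(|Z|-r)$ gives (b).
\end{IEEEproof}

Put $\kappa=\lceil2k(d+t)/d\rceil$, $s_0=rt+1$ and $\theta=B/\kappa$. We have $\kappa\le3k(d+t)/d$ and $B\le\min\{k\alpha,k(d+t)\beta\}$. Together with (\ref{eq:large}), this gives
\begin{equation}\label{eq:consts}
d\ge2(r+1)\kappa+2,\qquad\theta\le\min\{\alpha,d\beta/2\}.
\end{equation}
We will keep the kernels of the live nodes a \emph{subspace design}, in the sense that every subspace $\Phi\subseteq X$ of dimension at most $s_0$ satisfies
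\begin{equation}\label{eq:design}
\sum_v\dim(\Phi\cap\ker W_v)\le\kappa\dim\Phi .
\end{equation}
The next proposition shows that, under (\ref{eq:design}), the matrix $y(x)$ is as random as the checks allow.

\begin{prop}\label{prop:uniform}
Assume (\ref{eq:design}). For either pattern:
\begin{itemize}
\item[(a)] for any set $Y$ of $d-r\kappa-1$ helpers, the maps $(Q_g)_{g\in Y}$ of a random query are uniform and independent;
\item[(b)] for $x\ne0$, we have $\Dc_x=\Dc(Z)$, where $Z=\{g:W_gx\ne0\}$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
Both claims are clear if $a=0$, so let $a\ge1$. The queries form the kernel of $Q\mapsto\sum_gH_gQ_gW_g$. Hence a linear functional $Q\mapsto\sum_g\operatorname{tr}(Q_gM_g)$ vanishes on all queries exactly when
\[
M_g=W_g\tau H_g\quad\mbox{for all $g$}
\]
for some linear map $\tau:\FF_q^{at}\to X$.

For (a), suppose that such a functional has $M_g=0$ for the $r\kappa+1$ helpers outside $Y$. Let $\Phi=\im\tau$. For these helpers, $\im(\tau H_g)\subseteq\Phi\cap\ker W_g$. Any $a$ of these images span $\Phi$, by Proposition~\ref{prop:pattern}(a). By averaging, their dimensions add up to at least $(r\kappa+1)\dim\Phi/a$. This contradicts (\ref{eq:design}) unless $\tau=0$. So no nonzero functional of $(Q_g)_{g\in Y}$ vanishes on all queries, which proves (a).

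For (b), clearly $\Dc_x\subseteq\Dc(Z)$. Suppose that a functional $y\mapsto\sum_g\mu_gy_{g\bullet}$ vanishes on $\Dc_x$, where each $\mu_g$ is a linear form on $\FF_q^t$. Taking $M_g=(W_gx)\mu_g$, we obtain $\tau$ with
\[
W_g(\tau H_g-x\mu_g)=0\quad\mbox{for all $g$}.
\]
Let $\Phi=\im\tau+\FF_qx$ have dimension $s+1\le s_0$. The image of $\tau H_g-x\mu_g$ lies in $\Phi\cap\ker W_g$, and any $a$ of these images span $\Phi$ modulo $x$. So (\ref{eq:design}) gives $ds/a\le\kappa(s+1)$. Since $d>2a\kappa$, this forces $s=0$. Thus $\tau=x\omega$ for a linear form $\omega$, and $\mu_g=\omega H_g$ for all $g\in Z$. The functional therefore vanishes on $\Dc(Z)$.
\end{IEEEproof}

Let $\delta(x)$ be the number of helpers with $W_gx=0$. Invariant (\ref{eq:I}) gives $\delta(x)<k$ and (R1). Propositions~\ref{prop:pattern}(b) and \ref{prop:uniform}(b) give (R2), since $d\ge r+k$. So the patterns are rich as long as (\ref{eq:I}) and (\ref{eq:design}) hold.

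To preserve (\ref{eq:design}), we strengthen it to a counting statement.
\begin{itemize}
\item[(D)] For every $s\le s_0$ and every family $(N_v)$ of subspaces of $\FF_q^s$ indexed by the live nodes, at most $q^{sB-\theta\sum_v\dim N_v}$ injective linear maps $\xi:\FF_q^s\to X$ satisfy $W_v\xi N_v=0$ for all $v$.
\end{itemize}
To see that (D) implies (\ref{eq:design}), take $\xi$ with image $\Phi$ and $N_v=\ker(W_v\xi)$. The count is at least one, so its exponent is nonnegative.

\begin{prop}\label{prop:design}
If (D) holds, then a random repair violates (D) with probability at most $s_0q^{(n+t)s_0^2-\sigma}$. The same bound applies to uniformly random initial maps.
\end{prop}

\begin{IEEEproof}
A family with $N_j=0$ for all newcomers $j$ inherits its bound. Fix any other family, and fix an injective $\xi$ which satisfies the conditions at the survivors.

Consider subspaces $N_j'\subseteq N_j$, and let $Y$ be as in Proposition~\ref{prop:uniform}(a). By (\ref{eq:design}) and (\ref{eq:consts}),
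\[
\sum_{g\in Y}\dim(W_g\xi N_j')\ge(|Y|-\kappa)\dim N_j'\ge\frac d2\dim N_j'.
\]
There are $\beta+\sigma$ queries. In each of them, the helpers of $Y$ apply independent uniform linear forms, one for each newcomer. So the probability that the download of every $j$ vanishes on $\xi N_j'$ is at most $q^{-(\theta+\sigma)\sum_j\dim N_j'}$.

Now suppose that $N_j'$ is the largest subspace of $N_j$ on whose image the download of $j$ vanishes. The stored combinations then vanish on $\xi N_j$ with probability at most $q^{-(\alpha+\sigma)\dim(N_j/N_j')}$, independently for different $j$.

There are at most $q^{ts_0^2}$ families $(N_j')$, and $\alpha\ge\theta$. So $\xi$ satisfies the conditions at the newcomers with probability at most $q^{ts_0^2-\sigma}q^{-\theta\sum_j\dim N_j}$. Multiply by the number of maps $\xi$, which (D) bounds. Markov's inequality and a union bound over at most $s_0q^{ns_0^2}$ families give the claim. For the initial maps, the probability for a given $\xi$ is $q^{-(\alpha+\sigma)\sum_v\dim N_v}$, and the last step is the same.
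\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:many}]
Choose $\sigma$ so that the bounds in Propositions~\ref{prop:step} and \ref{prop:design} add up to less than one. Some initial encoding then satisfies (\ref{eq:I}) and (D), and in each generation some choice of queries and stored combinations preserves both. Always use the first such choice in a fixed order. All maps then depend only on the public history. It remains to show that every newcomer recovers its unaltered view.

\emph{One-way repair.} By (\ref{eq:check1}), the download of newcomer $j$ lies in a code of distance $e+1=\Lc_0+2\Bc_0+1$. So $j$ recovers $y_j$ before it collaborates. It then knows $G_jy_j$. By (\ref{eq:check2}), the vector $(z_{ij})_{i\ne j}$ lies in a known coset of a code of distance at least $e'+1=l+2b+1$. So $j$ recovers this vector too.

\emph{Repair with feedback.} Let the file consist of $S$ stripes, each a vector of $X$ encoded as above. Read missing packets as zeros. Newcomer $j$ keeps a list of rejected helpers, initially empty. Suppose that in some stripe the symbols from the other helpers cannot be completed to solutions of (\ref{eq:check1}). Then $j$ asks all helpers to post their contents for this stripe. Any $k$ helpers determine the stripe and $d\ge k+2e$, so $j$ decodes it. It rejects the helpers which sent it wrong symbols, and at least one of them is new to the list.

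After at most $e$ requests, completions exist in all stripes. A completion can differ from the true download only at the Byzantine helpers, of which there are at most $e$. Since the distance is $e+1$, it is correct. The same procedure with (\ref{eq:check2}) recovers the collaborative packets after at most $e'$ further requests. We allow each newcomer $r$ requests, so the board carries $O(\log S)$ bits per generation. Now let $S\to\infty$.
\end{IEEEproof}

\subsection{One Byzantine node}
\label{sec:one}

When $d$ is close to $k$, the design argument is not available. For a single parity check, however, (\ref{eq:I}) alone is enough.

A \emph{dual codeword} is a tuple of linear forms $(a_g)$, indexed by the helpers, with $\sum_ga_gW_g=0$. For a subspace $\Phi\subseteq X$, let $\Gamma(\Phi)\subseteq\FF_q^d$ be spanned by the vectors $(a_gW_gx)_g$, where $x\in\Phi$ and $(a_g)$ is a dual codeword. The coordinates of each such vector sum to zero.

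\begin{prop}\label{prop:kneser}
If $d\ge k+1$ and (\ref{eq:I}) holds, then every subspace $\Phi\subseteq X$ satisfies
\[
\dim\Phi\le\psi\big(d-1-\dim\Gamma(\Phi)\big).
\]
\end{prop}

\begin{IEEEproof}
The function $f(\rho)=\psi(d-1-\rho)$ on $\{0,\ldots,d-1\}$ is convex and nondecreasing, with $f(0)=0$. It is therefore superadditive. We use induction on the size of the support $Z=\{g:W_g\Phi\ne0\}$. If $Z$ is empty, then $\Phi=0$.

If $\Gamma(\Phi)$ consists of all zero-sum vectors supported on $Z$, then (\ref{eq:I}) gives $\dim\Phi\le\psi(d-|Z|)=f(|Z|-1)$, as required.

Otherwise some $\mu\in\FF_q^d$ is orthogonal to $\Gamma(\Phi)$ and is not constant on $Z$. After subtracting a constant, $\mu$ vanishes at some but not all points of $Z$. For $x\in\Phi$, the tuple $(\mu_gW_gx)_g$ is annihilated by every dual codeword. Hence it equals $(W_gMx)_g$ for a unique vector $Mx\in X$, and $M:\Phi\to X$ is linear.

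The support of $\ker M$ lies in the part of $Z$ where $\mu$ vanishes, and the support of $\im M$ lies in the rest of $Z$. Both supports are smaller than $Z$. Coordinatewise multiplication by $\mu$ maps $\Gamma(\Phi)$ onto $\Gamma(\im M)$, and its kernel contains $\Gamma(\ker M)$. Therefore
\[
\dim\Gamma(\ker M)+\dim\Gamma(\im M)\le\dim\Gamma(\Phi).
\]
By induction and superadditivity,
\[
\dim\Phi=\dim\ker M+\dim\im M\le f(\dim\Gamma(\Phi)).
\]
\end{IEEEproof}

In the plain pattern, we now require each column to sum to zero. In the collaborative pattern, we require all symbols which reach a newcomer to sum to zero:
\begin{equation}\label{eq:sum}
\sum_gy_{gj}+\sum_{i\ne j}z_{ij}=0,\qquad j=1,\ldots,t.
\end{equation}
The same checks thus cover the helpers and the newcomers. Put
\[
\hat y_{gj}=y_{gj}+(\lambda_j)_g\sum_{i\ne j}y_{gi}.
\]
Then $\hat y_{g\bullet}=P_gy_{g\bullet}$ for a $t\times t$ matrix $P_g$, and (\ref{eq:sum}) says that each column of $\hat y$ sums to zero.

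\begin{prop}\label{prop:rich}
If $\nu$ is large enough in terms of $q,d,t$, there are $\lambda_j\in\KK^d$ such that every $P_g$ is invertible and the two patterns are rich for $(\db,\tb)=(d-1,t)$ whenever (\ref{eq:I}) holds.
\end{prop}

\begin{IEEEproof}
Write $\Gamma(x)=\Gamma(\FF_qx)$ and put $\delta(x)=d-1-\dim\Gamma(x)$. The vectors with a given $\Gamma(x)=\Gamma$ span a subspace $\Phi$ with $\Gamma(\Phi)=\Gamma$. Proposition~\ref{prop:kneser} therefore gives $\delta(x)<k$ for $x\ne0$, as well as (R1).

Fix $x,m,u$ as in (R2), and a set $U$ of $u$ newcomers. Let $\Gamma=\Gamma(x)$, of dimension $\rho\ge d-1-m\ge u$, and let $\Gamma_\KK$ be its span over $\KK$. For the plain pattern, $\Dc_x$ consists of all matrices with columns in $\Gamma_\KK$. So the view of $U$ has rank $u\rho$.

If all $P_g$ are invertible, then for the collaborative pattern $\Dc_x$ consists of all $y$ such that the columns of $\hat y$ lie in $\Gamma_\KK$. It has dimension $t\rho$. The kernel of the view of $U$ is given by the further equations $y_j=0$ and $\lambda_j\cdot y_i=0$, for $j\in U$ and $i\notin U$. Altogether this is a linear system in $y$ whose coefficients are polynomials in the $\lambda_j$.

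Choose $u$ coordinates which are independent on $\Gamma$. Take the $\lambda_j$, $j\in U$, to be the corresponding unit vectors, and take $\lambda_i=0$ for $i\notin U$. Each column $y_i=\hat y_i$ with $i\notin U$ then lies in $\Gamma_\KK$ and vanishes at these coordinates. So the solution space has dimension at most $(t-u)(\rho-u)$. This bound persists wherever a certain nonzero minor does not vanish, and the rank of the view is then at least
\[
t\rho-(t-u)(\rho-u)=u(\rho+t-u).
\]

There are at most $2^tA$ pairs $(\Gamma,U)$, whatever the maps $W_g$ are. Also $\det P_g=1$ when all $\lambda_j=0$. So in a large enough field $\KK$, one choice makes all these minors and determinants nonzero.
\end{IEEEproof}

We also need an \emph{unchecked repair} from $d-1$ helpers. Both of its patterns are the whole space $\FF_q^{(d-1)\times t}$, and the $\lambda_j$ are the rows of a Cauchy matrix, for which we take $q\ge d+t$. Let $Z$ be the set of these helpers with $W_gx\ne0$, and put $\delta(x)=d-1-|Z|$. Then (R1) follows from (\ref{eq:I}). The two ranks in (R2) are $u|Z|$ and $u|Z|+u(t-u)$. So these patterns are also rich for $(\db,\tb)=(d-1,t)$.

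\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Choose $\sigma$ so that the bound in Proposition~\ref{prop:step} is less than one. The file consists of $S$ stripes. Each stripe has its own maps $W_v$, which satisfy (\ref{eq:I}) and are determined by the history and the board. A checked or unchecked repair of a stripe always uses the first choice that preserves (\ref{eq:I}).

In each generation, the stripes are repaired one after another. The nodes start with no \emph{dispute}. A dispute is an unordered pair of nodes which is publicly known to contain the Byzantine node. Until that node is exposed, there is at most one dispute, and stripes are treated as follows.

\emph{Transmission.} The checked repair is run, except that the two nodes of a dispute send nothing to each other. A newcomer which lacks a symbol for this reason computes it from the corresponding check. If its dispute is with a helper, it first waits for the packets of the other newcomers, and then sends its own. Each newcomer tests the checks that it has not used in this way, and posts a complaint if one fails.

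We claim that all views are correct if nobody complains. Suppose first that the Byzantine node is a helper $g$. All newcomers are then honest. For each query, the matrix $y'$ which they hold differs from the true matrix $y$ only in row $g$, and satisfies all checks. For a plain query, this gives $y'=y$. For a collaborative query, it gives $P_g(y'_{g\bullet}-y_{g\bullet})=0$, so again $y'=y$.

Suppose next that the Byzantine node is a newcomer $i$. Any dispute involves $i$, so all packets sent by other nodes are correct. Hence the view of $i$ is correct. At another newcomer $j$, only $z_{ij}$ can be wrong, and (\ref{eq:sum}) either supplies or verifies it. This proves the claim.

\emph{Audit.} After a complaint, the helpers post their contents for the current stripe. Since $d\ge k+2$, everyone decodes this stripe, and each newcomer computes its intended content directly. Each newcomer also reports the senders whose packets to it differed from those of a run without attack.

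If some newcomer reports a helper, these two nodes form a dispute. If no helper is reported but $j$ reports a newcomer $i$, then $\{i,j\}$ is a dispute. To justify this, suppose that $i$ is honest. It reported no helper, so it received correct downloads. If it also computed a missing helper symbol, then that helper is the Byzantine node. In that case all newcomers are honest and received correct downloads, so the computed symbol was correct. Either way $i$ sent correct packets, and $j$ lied. Finally, if nobody is reported, the complainer is exposed, because correct packets pass all checks.

Each audit records one dispute or exposes a node. A second dispute differs from the first, whose links are not used. The two pairs then meet in exactly one node, which is exposed. So a generation has at most two audits.

\emph{After exposure.} All other nodes are now known to be honest, and complaints are ignored. If a helper was exposed, the remaining stripes use the unchecked repair from the other $d-1$ helpers. If a newcomer was exposed, they use the checked repair. The exposed newcomer receives all its packets, and the others compute its outgoing symbols from (\ref{eq:sum}).

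Every stripe is thus repaired correctly and satisfies (\ref{eq:I}). The board carries $O(\log S)$ bits per generation. Letting $S\to\infty$ gives $C\ge F(d-1,t)$, and Proposition~\ref{prop:upper} gives equality.
\end{IEEEproof}

\subsection{Interpretation of the results}

A concern raised in \cite{OD} is that collaboration lets one polluter contaminate a whole generation. Theorem~\ref{thm:one} shows that, with feedback, the option of corrupting a newcomer gives a lone attacker nothing beyond silencing one helper. Since $F(d-1,t)$ is also the capacity with one helper absent, no table of hashes could do better.

\begin{ex}\rm
Take the system $d=48$, $k=32$, $t=4$ of \cite{OD}, at the interior point $\alpha=65$, $\beta=2$, $\beta'=1$. Without an adversary the capacity is $F(48,4)=1870$. With one polluting helper per generation, one-way repair stores at most $F(46,4)=1808$. With feedback and one Byzantine node anywhere, the capacity is exactly $F(47,4)=1840$. If the same traffic of $99$ per newcomer is spent on individual repairs, with $t=1$ and $\beta=99/48$, Theorem~\ref{thm:one} gives $1815.5$. So collaboration remains an advantage under this attack.
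\end{ex}

\section{Practical considerations}
\label{sec:practical}

Suppose that up to $p<k/2$ of the nodes contacted by a data collector may also lie. Decoding is then possible exactly when any $k-2p$ nodes determine the file, by the usual minimum distance argument. All our results therefore hold with $k-2p$ in place of $k$. Under the hypotheses of our theorems, this answers a question deferred in \cite{OD}.

The codes use a fixed field and a fixed node size for their whole lifetime, and no wrong symbol is ever stored. They are not explicit, however. Queries are found by solving linear systems which involve the coding matrices of all helpers. The overhead $\sigma$ is polynomial in $n$, so it is negligible only for large nodes. The public board is an assumption of the feedback model, and we do not count the cost of implementing it.

Condition (\ref{eq:large}) confines Theorem~\ref{thm:many} to low-rate systems. We have not optimized its constant. A collaborative query solves $rtB$ equations in about $td\alpha$ unknowns, so counting guarantees a nonzero query only when $d$ exceeds about $rB/\alpha$. This suggests that smaller $d$ calls for more structured codes, but it is not a converse.

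\section{Related works}

The model and the min-cut expressions come from \cite{OD}, which builds on the collaborative trade-off of \cite{KLS,SH}. Sustaining functional repair forever through a rank invariant is due to Wu \cite{Wu}, and to Shum and Hu \cite{SH} in the collaborative case. Our invariant (\ref{eq:I}) plays the same role.

For $t=1$, Pawar, El Rouayheb and Ramchandran \cite{PER} bounded the capacity against an omniscient adversary which controls a limited number of nodes over the whole lifetime. They attained their bound in the bandwidth-limited regime with $d=n-1$. Exact-repair codes whose repair packets form an error-correcting codeword are known at the minimum-storage and minimum-bandwidth points \cite{SRRK,YB}, and we borrow this way of protecting a repair. Polytope codes \cite{FKW} give a lower bound for functional repair with $t=1$, which does not match the upper bound in general. Other works rely on a trusted verifier \cite{DDH} or limit the knowledge of the adversary \cite{BE}. None of these works on $t=1$ has a collaborative phase to protect. We know of no earlier codes which attain the bounds of \cite{OD} for every storage size against new polluters in each generation.

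Several of our tools come from other areas. Subspace designs were introduced by Guruswami and Xing \cite{GX} for list decoding. Dual codewords describe linear exact repair in \cite{GW}. Proposition~\ref{prop:kneser} is in the spirit of the Kneser theorem for coordinatewise products of codes \cite{MZ}, although it does not use that theorem. Detecting errors cheaply and paying for a rare diagnosis is the idea behind dispute control \cite{BH} and the consensus protocols of Liang and Vaidya \cite{LV}. Our feedback protocols follow this idea. What we add is the proof that functional repair can carry the required checks indefinitely at the min-cut rate.

\section{Conclusion}

For common helpers and $\beta/2\le\beta'\le\beta$, we have determined the zero-error resiliency capacity of collaborative regeneration, at every storage size, in two settings. The first allows any numbers of Byzantine nodes, under the degree and side conditions of Theorem~\ref{thm:many}. The second allows one Byzantine node per generation, with feedback, for all $d\ge k+2$. In both, repair packets are drawn at random subject to parity checks, and the checks cost no more than the min-cut predicts. Our results do not determine the capacity at small $d$ for one-way repair or for several polluters. Nor do they close the additive gap left by Theorem~\ref{thm:many} outside its three equality cases.

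\end{document}
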